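# Sharp asymptotics and minimax optimality of fully distributed source detection in large WSNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a random source by a wireless sensor network (WSN) of $N$ nodes, each of which takes $L$ spatially dependent energy measurements. For fixed $N$ and a signal of size $O(L^{-1/2})$, Maya and Rey Vega showed that the generalized likelihood ratio (GLR) computed from local estimates has the same chi-square limit as the centralized GLR. We first let the network grow and allow signals of size $o(L^{-1/4})$. Among networks with $N=o(L)$, their conclusion holds if and only if $N=o(L^{2/3})$. Secondly, we show that a deterministic correction restores it for every $N=o(L)$, and that the detection probabilities of the corrected tests agree uniformly over all signal strengths. The exponent $1/4$ and the range $N=o(L)$ cannot be improved. Finally, we give a fully distributed detector, based on one spatial sum, that is asymptotically minimax among all centralized tests, whatever the relative growth of $N$ and $L$. For large $N=o(L)$, it gains 2.45 dB over the centralized GLR test.

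## I. Introduction

A WSN without a fusion center must reach its decisions through exchanges between neighbors. Sums of locally computed quantities are cheap to obtain in this way. Maximizing a joint likelihood is expensive, especially when a common source makes the measurements dependent. It is therefore important to know how much performance is lost by using only local estimates.

Maya and Rey Vega [1] studied this question for energy detectors. They inserted into the joint likelihood the estimate that each node obtains from its own data. Their main result [1, Lemma 1] states that the resulting statistic has the limit law of the centralized GLR, for fixed $N$ and a weak signal. They also proposed a cheaper statistic, which they assessed by simulation.

Later work replaced the joint density by the product of its marginals. General parametric models are treated in [2], where this simplification can outperform the GLR if some parameters do not affect the marginals. The positivity of the parameters is taken into account in [3]. These analyses also keep the number of sensors fixed.

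Likelihood ratios in growing dimension have been studied for exponential families [4], for classical multivariate tests [5] and for logistic regression [6]. The exponent $2/3$ already appears in [4] and [6]. Those results do not cover the present curved family, whose likelihood is not concave, or a statistic built from local estimates. For a nonnegative mean in independent Gaussian noise, the GLR attains the minimax separation rate [7], and its power is analyzed in [8]. Sharp minimax theory for independent Gaussian observations is developed in [9].

### A. Main contributions

First, we extend [1, Lemma 1] to $N=o(L)$ and to signals of size $o(L^{-1/4})$. The local and global GLR statistics acquire offsets that are, to leading order, equal and opposite. These offsets determine when the uncorrected result fails. The power of the corrected tests is obtained with no condition on the signal strength. The analysis includes the statistic implemented in [1], whose limit is a *scaled* chi-square law.

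Secondly, we show that these ranges are sharp. When $N$ is proportional to $L$, the local GLR falls strictly below the chi-square operating characteristic, while its cheaper approximation stays on it.

Thirdly, we replace the GLR benchmark by the best possible test. We find the exact minimax detection probability as $N,L\to\infty$ and attain it with one spatial sum. The two-point prior and the exponential statistic follow the method of Ingster and Suslina [9], and we do not claim the underlying extremal problem as new. Our contribution here is to handle the dependent model without any relation between $N$ and $L$.

### B. Organization

Section II gives the model, and Section III analyzes the GLR statistics. Section IV presents the minimax detector. Section V evaluates the formulas and Section VI concludes. The longer proofs are in the appendices.

### C. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_4$ for the entrywise $\ell_4$ norm. The relation $c\succeq0$ and the positive part $x^+$ are entrywise. The noncentral chi-square law is $\chi'^2_N(\lambda)$, and $d_K$ is the Kolmogorov distance between laws. The standard normal distribution function is $\Phi$. For a fixed $\alpha\in(0,1)$, we put $q_\alpha=\Phi^{-1}(1-\alpha)$.

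## II. Model

We use the model of [1, eqs. (5)–(6)]. The normalized energy vectors $z_l\in\mathbb R^N$, $l\in[1:L]$, are i.i.d. with

$$
z_l\sim\mathcal N\big(\sqrt M\,c,\;cc^T+2\,\mathrm{diag}(c)+I_N\big).\tag{1}
$$

Here $M\ge1$ is the time-bandwidth product, and $c\succeq0$ is the unknown vector of signal-to-noise ratios. The source is absent ($\mathcal H_0$) when $c=0$ and present ($\mathcal H_1$) otherwise. We denote the law of the data by $P_c$ and the $N\times L$ data matrix by $Z$.

Throughout, $M$ is fixed and $L\to\infty$, while $N$ and $c$ may depend on $L$. We set

$$
K=M+2,\qquad \nu=LK,\qquad \lambda=\nu\|c\|^2 .
$$

Thus $\lambda$ is the noncentrality parameter of [1]. Node $k$ can compute

$$
m_k=\frac1L\sum_l z_k(l),\quad p_k=\frac1L\sum_l z_k^2(l),\quad s_k=p_k-1+\sqrt M m_k,\quad \xi_k=\sqrt{L/K}\,s_k .
$$

Under $\mathcal H_0$ the scores $\xi_k$ are i.i.d. with mean zero and variance one. We write $Q=\|\xi\|^2$.

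## III. GLR with local estimation

### A. Local estimate and statistics

The chi-square limit requires a feasible set that has the origin in its interior. We take $\mathcal A=[-1/4,\infty)^N$, on which the covariance in (1) is positive definite. The local maximum likelihood estimate $\hat c_k$ is the larger root of

$$
\hat c_k\,(K+\sqrt M m_k+\hat c_k)=s_k,\tag{2}
$$

replaced by $-1/4$ if it is smaller than that value [1, App. A].

For $\theta\in\mathcal A$, define

$$
v_k=\frac{\theta_k}{1+2\theta_k},\quad \rho_k=\frac{v_k^2}{1-2v_k},\quad \rho=\sum_k\rho_k,\quad \psi(v)=-\log(1-2v)-2v .
$$

By the Woodbury formula and the determinant lemma, $\ell(\theta)=2\log[p(Z;\theta)/p(Z;0)]$ equals

$$
\ell=L\sum_k\big[2s_kv_k-\psi(v_k)-M\rho_k\big]-L\log(1+\rho)+\frac{\|Z^Tv-\sqrt M\rho\mathbf 1\|^2}{1+\rho}.\tag{3}
$$

We consider four statistics.

- The global GLR is given by $2\log T_G=\sup_{\mathcal A}\ell$.
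- The local GLR is given by $2\log T_L=\ell(\hat c)$.
- The fully distributed statistic of [1, eq. (13)] is $T_{FD}$. The quantity $2T_{FD}$ is (3) at $\hat c$, with the last numerator replaced by $L(m^Tv-\sqrt M\rho)^2$.
- The constrained global GLR, as in [3], is given by $2\log T_G^+=\sup_{\theta\succeq0}\ell$.

Note that $T_{FD}\le\log T_L\le\log T_G$.

### B. Asymptotic performance

Let $f(t)=t/(1+t)-\log(1+t)$, and define

$$
b_L=Lf(N/\nu),\qquad b_F=N/K-L\log(1+N/\nu).
$$

Let $b_G$ be a median of $2\log T_G-Q$ under $\mathcal H_0$. These three offsets depend only on $N$, $L$ and $M$. The corrected statistics are

$$
\Lambda_G=2\log T_G-b_G,\qquad \Lambda_L=2\log T_L-b_L,\qquad \Lambda_F=\frac{M+2}{M+1}\,(2T_{FD}-b_F).
$$

The following theorem is proved in Appendix B.

**Theorem 1.** Let $N=o(L)$, and let $\Lambda$ be any of $\Lambda_G,\Lambda_L,\Lambda_F$.

(i) The offsets satisfy

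$$
b_L=-(1+o(1))\frac{N^2}{2LK^2},\qquad b_G=(1+o(1))\frac{N^2}{2LK^2}+O\Big(\frac N{\sqrt L}\Big).
$$

If $\|c\|\to0$, then under $P_c$,

$$
\Lambda=Q+O_P\Big(\sqrt{(N+\lambda)/L}\;(\sqrt N+\lambda)\Big).
$$

(ii) If $\|c\|=o(L^{-1/4})$, then $d_K\big(\Lambda,\chi'^2_N(\lambda)\big)\to0$.

(iii) If $\gamma$ is the $(1-\alpha)$-quantile of $\chi^2_N$, then

$$
\sup_{c\succeq0}\Big|P_c(\Lambda>\gamma)-\Pr\big(\chi'^2_N(\lambda)>\gamma\big)\Big|\to0 .
$$

Lemma 1 of [1] is the case of part (ii) in which $N$ is fixed and $\|c\|=O(L^{-1/2})$. Even in that case, the theorem shows that $2T_{FD}$ has the limit $\frac{M+1}{M+2}\chi'^2_N(\lambda)$, which matters when its threshold is set.

**Corollary 1.** Let $N=o(L)$ and $\|c\|=o(L^{-1/4})$. Each of the three distances

$$
d_K\big(2\log T_L,\chi'^2_N(\lambda)\big),\qquad d_K\big(2\log T_G,\chi'^2_N(\lambda)\big),\qquad d_K(2\log T_L,\,2\log T_G)
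$$

tends to zero if and only if $N=o(L^{2/3})$.

*Proof.* Every subsequence has a further subsequence along which $(\chi'^2_N(\lambda)-N-\lambda)/\sqrt{N+\lambda}$ converges to a continuous law. A shift is therefore negligible in $d_K$ exactly when it is $o(\sqrt{N+\lambda})$. By Theorem 1, this holds for each of $b_L$, $b_G$ and $b_G-b_L$ exactly when $N^2/L=o(\sqrt{N+\lambda})$. Since $\lambda=o(\sqrt L)$, that condition is equivalent to $N=o(L^{2/3})$. ∎

At the boundary $N^{3/2}/(LK^2)\to\tau>0$, the uncorrected local and global tests with threshold $\gamma$ have limiting false alarm probabilities $\Phi(-q_\alpha-\tau/\sqrt8)$ and $\Phi(-q_\alpha+\tau/\sqrt8)$, respectively.

### C. Sharpness

The next result, proved in Appendix C, shows that neither growth condition in Theorem 1(ii) can be relaxed from $o(\cdot)$ to $O(\cdot)$.

**Proposition 1.** (i) If $N=1$ and $c=\tau L^{-1/4}$ with $\tau>0$, then

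$$
\frac{2\log T_L-\lambda}{2\sqrt\lambda}\Rightarrow\mathcal N\Big(-\frac{\tau^2}{3\sqrt K},\,1\Big).
$$

(ii) Let $N/\nu\to\kappa\in(0,\infty)$ and $\lambda/\sqrt N\to r\in[0,\infty)$, and put $\delta=\kappa/[K(1+\kappa)^2]$. Then

$$
\frac{\Lambda_L-N}{\sqrt{2N}}\Rightarrow\mathcal N\Big(\frac{(1-\delta)r}{\sqrt2},\;(1-\delta)^2+\delta\Big).
$$

At asymptotic level $\alpha$, the detection probability of $T_L$ tends to

$$
\Phi\big(e_Lr/\sqrt2-q_\alpha\big),\qquad e_L=\big[1+\delta/(1-\delta)^2\big]^{-1/2}<1,
$$

whereas that of $T_{FD}$ tends to $\Phi(r/\sqrt2-q_\alpha)$.

In this regime, the term that [1] drops to save communication only adds noise to the test.

## IV. A minimax fully distributed statistic

Let $a\approx1.2624$ be the positive root of $a^2=2(1-e^{-a^2})$, and set

$$
\beta=\min_{t>0}\frac{e^t-1}{t^2}=\frac{e^{a^2}-1}{a^4}\approx1.5441 .
$$

Node $k$ computes $Y_k=e^{a\xi_k}/\mathbb E_0e^{a\xi_k}$. With $t=a/\sqrt\nu$, the normalization is

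$$
\log\mathbb E_0e^{a\xi_k}=L\Big[-\tfrac12\log(1-2t)-t+\frac{Mt^2}{2(1-2t)}\Big].
$$

The network decides $\mathcal H_1$ when

$$
T_E\equiv\sum_kY_k>N+q_\alpha\sqrt{N(e^{a^2}-1)}.\tag{4}
$$

For $r>0$, let $\mathcal C_r=\{c\succeq0:\lambda\ge r\sqrt N\}$. The test (4) does not depend on $r$. The following theorem is proved in Appendix D.

**Theorem 2.** Let $N\to\infty$ and $L\to\infty$ at arbitrary rates, and fix $r>0$.

(i) The false alarm probability of (4) tends to $\alpha$, and

$$
\liminf\ \inf_{c\in\mathcal C_r}P_c(\text{decide }\mathcal H_1)\ge\Phi(\sqrt\beta\,r-q_\alpha).
$$

(ii) Every sequence of tests $\phi(Z)\in[0,1]$ with $\limsup\mathbb E_0\phi\le\alpha$ satisfies

$$
\limsup\ \inf_{c\in\mathcal C_r}\mathbb E_c\phi\le\Phi(\sqrt\beta\,r-q_\alpha).
$$

Hence a fusion center holding all the measurements cannot improve on (4) in the worst case. The GLR tests do strictly worse.

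**Corollary 2.** Let $N\to\infty$, and run all tests at asymptotic level $\alpha$.

(i) If $N=o(L)$ and $\lambda/\sqrt N\to r\in(0,\infty)$, then the detection probabilities of $T_G$, $T_L$ and $T_{FD}$ tend to $\Phi(r/\sqrt2-q_\alpha)$. Thus (4) is asymptotically more powerful along every such sequence of signals.

(ii) If $N=o(L^{2/3})$, the worst-case detection probability of $T_G^+$ over $\mathcal C_r$ is at most $\Phi(2r/\sqrt5-q_\alpha)+o(1)$.

*Proof.* Part (i) follows from Theorems 1 and 2 and the normal limit of $\chi'^2_N(\lambda)$.

For (ii), equation (11) below gives $2\log T_G^+=\|\xi^+\|^2+o_P(\sqrt N)$ whenever $\lambda=O(\sqrt N)$. Under $\mathcal H_0$, the sum $\|\xi^+\|^2$ is asymptotically normal with variance $(5/4+o(1))N$. Now take $c=(c_1,0,\dots,0)$ with $\lambda=r\sqrt N$. The nodes $k\ge2$ keep their null law, and $(\xi_1^+)^2=\lambda(1+o_P(1))$. The standardized shift is therefore $2r/\sqrt5$. ∎

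### A. Spatial averaging algorithm

Let $W$ be a symmetric averaging matrix supported on the network graph, with $W\mathbf 1=\mathbf 1$ and $\varrho=\|W-\mathbf 1\mathbf 1^T/N\|<1$, as in [10]. Since the $Y_k$ are positive, after $j$ iterations we have

$$
|N(W^jY)_k-T_E|\le N\varrho^j\|Y\|\le N\varrho^j\,T_E .
$$

For $j\ge2\log N/\log(1/\varrho)$, the relative error is at most $1/N$. This amounts to moving the threshold in (4) by $O(1)$, which does not affect the proof of Theorem 2(i). Every node thus attains the minimax performance. Each iteration needs one scalar broadcast per node, compared with four for $T_{FD}$ and $L+3$ for $T_L$ in [1].

## V. Numerical results

The values below are evaluations of the limit formulas, not simulations. The table gives the value of $\lambda/\sqrt N$ needed for a worst-case detection probability of $0.9$ at $\alpha=0.01$.

| Statistic | Range ($N,L\to\infty$) | Required $\lambda/\sqrt N$ | Loss |
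|---|---|---|---|
| $T_G,\ T_L,\ T_{FD}$ | $N=o(L)$ | 5.10 | 2.45 dB |
| $T_G^+$ | $N=o(L^{2/3})$ | at least 4.03 | at least 1.43 dB |
| $T_E$ | any | 2.90 | none |

The losses do not depend on the chosen error probabilities. Since $\lambda$ is proportional to $L$, the test (4) needs about 43% fewer time slots than the centralized GLR test.

In the experiment of [1], where $N=M=10$ and $L=50$, the offset is $b_L\approx-0.007$. This is consistent with the good fit reported there. The loss in Proposition 1(ii) is also small: for $M=10$, the minimum of $e_L$ is about $0.989$.

## VI. Conclusions

Among networks with $N=o(L)$, the local and global GLR statistics share their chi-square law exactly when $N=o(L^{2/3})$. After correction, they define equivalent tests for all $N=o(L)$ and all signal strengths. Both are suboptimal in large networks, where one spatial sum attains the exact centralized minimax performance. All results concern the Gaussian model (1) with fixed $M$. We have not determined the law of $T_G$ when $N$ is of order $L$ or larger.

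## Appendix A. Decomposition of the data

Put

$$
u=\sqrt\nu\,c,\qquad n=N+\lambda,\qquad B=\sqrt N+\lambda,\qquad \epsilon=\sqrt{n/L}.
$$

Then $\|u\|^2=\lambda$ and $\sqrt n/2\le B\le n$. Under $P_c$ we may write

$$
Z=cy^T+\mathrm{diag}\big(\sqrt{1+2c_k}\big)Z^0,\qquad y=\sqrt M\,\mathbf 1+g,\tag{5}
$$

where $g\in\mathbb R^L$ and $Z^0$ are independent with i.i.d. standard normal entries. Given $g$, the rows of $Z$ are independent.

Choose an orthonormal basis $e_1,\dots,e_L$, depending only on $g$, such that $e_1=\mathbf 1/\sqrt L$ and $g\in\mathrm{span}(e_1,e_2)$. Set

$$
\mu=Ze_1=\sqrt L\,m,\qquad \eta=Ze_2,\qquad V=[\xi,\mu,\eta]\in\mathbb R^{N\times3}.
$$

The other $L-2$ coordinates of row $k$ form a vector $t_k\omega_k$, where $t_k^2=Lp_k-\mu_k^2-\eta_k^2$. The $\omega_k$ are i.i.d. uniform unit vectors, independent of $V$.

Draw further independent variables $\sigma_k>0$ with $\sigma_k^2\sim\chi^2_{L-2}$. Let $X$ have rows $\sigma_k\omega_k$, and put $\Gamma=\mathrm{diag}(t_k/\sigma_k)$. Then $X$ is a standard Gaussian matrix independent of $V$, and

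$$
\|Z^Tv-\sqrt M\rho\mathbf 1\|^2=(\mu^Tv-\sqrt{ML}\,\rho)^2+(\eta^Tv)^2+\|X^T\Gamma v\|^2.\tag{6}
$$

Let $V^0=[\xi^0,\mu^0,\eta^0]$ be computed from $Z^0$ in the same basis. It is independent of $g$. Its rows are i.i.d. and centered, with moments bounded uniformly in $L$ and with the positive definite covariance

$$
G_0=\begin{pmatrix}1&\sqrt{M/K}&0\\ \sqrt{M/K}&1&0\\0&0&1\end{pmatrix}.
$$

**Lemma 1.** If $\|c\|\to0$, then:

(a) $\|V-V^0\|_F=O_P(\sqrt\lambda)$ and $V^TV=NG_0+O_P(B)$;

(b) $\|V\|_4^2+L\|\Gamma-I\|_4^2=O_P(B)$;

(c) $Q=\|\xi^0+u\|^2+O_P(B\|c\|)$;

(d) on a suitable probability space, $\|\xi^0+u\|^2$ differs from a $\chi'^2_N(\lambda)$ variable by $o_P(\sqrt n)$.

*Proof.* Write $V=V^0+D+F$, where $D=\mathbb E[V-V^0\mid g]$. If $Z_k$ denotes row $k$, then $\sqrt\nu\,\xi_k=\|Z_k\|^2+\sqrt M\mathbf 1^TZ_k-L$. By (5), the first column of $D$ is $u+d$, where

$$
d_k=\nu^{-1/2}\big(c_k\sqrt M\,\mathbf 1^Tg+c_k^2\|y\|^2\big),\qquad \|d\|=O_P\big(\|c\|(1+\sqrt\lambda)\big).
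$$

The other two columns are $(y^Te_1)c$ and $(y^Te_2)c$. Hence $\|D\|_F=O_P(\sqrt\lambda)$. Also from (5), $\mathbb E[\|F\|_F^2\mid g]=O(1+\|y\|^2/L)\,\|c\|^2$, so $\|F\|_F=O_P(\|c\|)$.

By independence, $D^TV^0=O_P(\sqrt\lambda)$ and $d^T\xi^0=O_P(\|d\|)$. Moreover, $(V^0)^TV^0=NG_0+O_P(\sqrt N)$. Expanding $V^TV$ and $Q$ gives (a) and (c).

For (b), use $\|V\|_4\le\|V^0\|_4+\|V-V^0\|_F$. In addition, $\Gamma_{kk}=\sqrt{1+2c_k}\,\sigma_k'/\sigma_k$, where $\sigma_k'$ is an independent copy of $\sigma_k$, and $\mathbb E(\sigma_k'/\sigma_k-1)^4=O(L^{-2})$.

For (d), note that $\xi_1^0$ converges to $\mathcal N(0,1)$ in law and in all moments. We can therefore form i.i.d. pairs $(\xi_k^0,\tilde\xi_k)$ with $\tilde\xi_k$ standard normal and $\mathbb E(\xi_k^0-\tilde\xi_k)^4\to0$. The difference $\|\xi^0+u\|^2-\|\tilde\xi+u\|^2$ has mean zero and variance $o(n)$. ∎

## Appendix B. Proof of Theorem 1

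It suffices to prove each claim along a further subsequence of any given subsequence. In Steps 1–4 we assume $\|c\|\to0$, so that $\epsilon\to0$.

Let $\Delta=XX^T/L-I$. With probability at least $1-2e^{-t^2/2}$, the singular values of $X$ lie within $\sqrt N+t$ of $\sqrt{L-2}$ [11]. Hence $\|\Delta\|=O_P(\epsilon)$. For any vector $w$ that is a function of $V$, independence gives

$$
w^T\Delta w=\|w\|^2(\chi^2_{L-2}/L-1)=O_P(\|w\|^2/\sqrt L).\tag{7}
$$

We work on an event of probability arbitrarily close to one on which $\|\Delta\|$ and the quantities in Lemma 1(a)–(b) are bounded by constants times their stated orders. The constants $C$ depend on that probability and on $M$. On this event, $\max_k(|s_k|+|m_k|+|\Gamma_{kk}-1|)\to0$. Thus, for large $L$,

$$
\|Z\|^2\le\|\mu\|^2+\|\eta\|^2+\|\Gamma\|^2\|X\|^2\le5L/4 .
$$

**Step 1: Localization.** On $\mathcal A$ we have $|v_k|\le1/2$. It follows that $\psi(v_k)\ge v_k^2$ and $\rho\ge\|v\|^2/2$. Consequently,

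$$
\frac{\|v\|^2}{1+\rho}\le\frac{\rho}{1+\rho}+\frac{\|v\|^2}2\le\log(1+\rho)+\frac{\|v\|^2}2 .
$$

Expanding the square in (3) and using $\rho^2/(1+\rho)\le\rho$, we obtain

$$
\ell/L\le2\big(\|s\|+\sqrt M\|m\|\big)\|v\|-\|v\|^2/4 .
$$

From now on we regard $\ell$ as a function of $x=\sqrt\nu\,v$. Since $\ell(0)=0$, the suprema defining $T_G$ and $T_G^+$ can be restricted to a ball $\mathcal B=\{\|x\|\le C\sqrt n\}$. We take it large enough to contain the ball of radius $\sqrt n$ around $\xi$. For large $L$, every point of $\mathcal B$ corresponds to a point of $\mathcal A$.

**Step 2: A rotation invariant approximation.** In (3) and (6), replace $\psi(v_k)$ by $2v_k^2$, $\rho$ by $\|v\|^2$ and $\Gamma$ by $I$. The result is $\tilde\ell(x)=Q-\|x-\xi\|^2+R(x)$, where

$$
R(x)=Lf\Big(\frac{\|x\|^2}{\nu}\Big)+\frac{Lx^T\Delta x+(\eta^Tx)^2+\big(\mu^Tx-\sqrt{M/K}\,\|x\|^2\big)^2}{\nu+\|x\|^2}.
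$$

On $\mathcal B$, the derivative of (3) with respect to $\rho$ is $O(L)$. The first two replacements therefore cost at most $CL\sum_k|v_k|^3\le CL\|v\|\|v\|_4^2$. The third costs at most $CL\|v\|\,\|\Gamma-I\|_4\|v\|_4$. Hence

$$
|\ell(x)-\tilde\ell(x)|\le C\epsilon\,(\|x\|_4^2+B),\qquad x\in\mathcal B.\tag{8}
$$

Since $f(t)=-t^2/2+O(t^3)$ and $\|V\|_F^2\le Cn$, direct differentiation gives, on $\mathcal B$,

$$
R(x)=x^T\Delta x/K+R_1(x),\qquad \|\nabla^jR_1\|\le C\epsilon^2n^{1-j/2}\quad(j=0,1,2).\tag{9}
$$

In particular, $|R|\le C\epsilon n$, $\|\nabla R\|\le C\epsilon\sqrt n$ and $\|\nabla^2R\|\le C\epsilon$.

**Step 3: The local statistics.** Let $\hat v$ and $\hat x$ correspond to $\hat c$. By (2), $\hat v_k=s_k/K+O(s_k^2+m_k^2)$. Lemma 1(b) then gives $\|\hat x-\xi\|\le CB/\sqrt L$ and $\|\hat x\|_4^2\le CB$. By (8) and (9),

$$
2\log T_L=Q+R(\xi)+O_P(\epsilon B).
$$

By Lemma 1(a), the quantities $Q-N$, $\eta^T\xi$ and $\mu^T\xi-\sqrt{M/K}\,Q$ are all $O_P(B)$. Together with (7), this yields

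$$
R(\xi)=Lf(Q/\nu)+O_P(\epsilon B)=b_L+O_P(\epsilon B).
$$

This proves the expansion of $\Lambda_L$. The asymptotic form of $b_L$ follows from that of $f$.

The same estimates give

$$
2\log T_L-2T_{FD}=\frac{(\eta^T\hat v)^2+\|X^T\Gamma\hat v\|^2}{1+\rho}=\frac{LQ}{\nu+Q}+O_P(\epsilon B).
$$

Hence $2T_{FD}=Q-L\log(1+Q/\nu)+O_P(\epsilon B)$. The function $t/K-L\log(1+t/\nu)$ has derivative $O(\epsilon^2)$ on $[0,Cn]$. Therefore $2T_{FD}=(1-1/K)Q+b_F+O_P(\epsilon B)$, which is the expansion of $\Lambda_F$.

**Step 4: The global statistics.** By (9), the Hessian of $\tilde\ell$ on $\mathcal B$ is at most $-I$ for large $L$. So $\tilde\ell$ has a unique maximizer $\tilde x$, and

$$
\|\tilde x-\xi\|\le C\epsilon\sqrt n,\qquad \tilde\ell(x)\le\tilde\ell(\tilde x)-\|x-\tilde x\|^2/2 .
$$

Since $\|x\|_4^2\le2\|\tilde x\|_4^2+2\|x-\tilde x\|^2$, the bound (8) implies

$$
|2\log T_G-\tilde\ell(\tilde x)|\le C\epsilon\,(\|\tilde x\|_4^2+B).\tag{10}
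$$

In particular, $2\log T_G-Q=O_P(\epsilon n)$. Applying this under $\mathcal H_0$ gives $b_G=O(N^{3/2}/\sqrt L)$. This proves the expansion of $\Lambda_G$ when $n=O(B)$, and the formula for $b_G$ when $N$ is bounded.

It remains to treat the case $B=o(n)$, that is, $N\to\infty$ and $\lambda=o(N)$.

*The maximizer is spread out.* Write $\tilde x=Vw+x^\perp$, where $V^Tx^\perp=0$. Since $V^TV/N\to G_0$ in probability, $w=O_P(1)$. Hence $\|Vw\|_4^2=O_P(B)$.

The definition of $\tilde x$ requires only the bounds on $V$ and $\|\Delta\|$. If an orthogonal matrix $O$ fixes the columns of $V$, then replacing $X$ by $OX$ preserves these bounds and the law of $X$, and it maps $\tilde x$ to $O\tilde x$. So, given $V$ and $\|x^\perp\|$, the vector $x^\perp$ is uniform on a sphere in a subspace of dimension $N-3$. The conditional mean of $\|x^\perp\|_4^4$ is then at most $3\|x^\perp\|^4/(N-1)=O(N)$. Thus $\|\tilde x\|_4^2=O_P(B)$, and (10) becomes

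$$
2\log T_G=Q+H(V,X)+O_P(\epsilon B),\qquad H(V,X)=\max_{\|h\|\le\sqrt N}\{R(\xi+h)-\|h\|^2\}.
$$

*The excess $H$ concentrates.* Let $V_*$ and $V_\circ$ be the $N\times3$ matrices whose first three rows are $(V^TV)^{1/2}$ and $(NG_0)^{1/2}$, respectively, and whose other rows vanish. By Lemma 1(a), $\|V_*-V_\circ\|_F=O_P(B/\sqrt N)$.

Write $V=OV_*$, with $O$ an orthogonal matrix that is a function of $V$. Then $H(V,X)=H(V_*,X')$, where $X'=O^TX$ is standard Gaussian.

For $\|V\|_F\le C\sqrt N$ and $\|\Delta\|\le C\epsilon$, each function under the maximum is $C\epsilon\sqrt N$-Lipschitz in $V$. For the column $\xi$ this follows from (9), and for $\mu$ and $\eta$ the constant is at most $CN^{3/2}/L$. Hence $H(V_*,X')=H(V_\circ,X')+O_P(\epsilon B)$.

On the set $\{\|X'\|\le2\sqrt L\}$, whose probability tends to one, $H(V_\circ,\cdot)$ is $CN/\sqrt L$-Lipschitz in the Frobenius norm. Extend it to all matrices with the same constant. By the Gaussian Poincaré inequality [12], the extension has variance $O(N^2/L)$. Its mean $\bar H$ does not depend on $c$, and we have shown that

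$$
2\log T_G=Q+\bar H+O_P(\epsilon B).
$$

Taking $c=0$ gives $b_G=\bar H+O(N/\sqrt L)$. The expansion of $\Lambda_G$ follows.

*Size of $b_G$.* Under $\mathcal H_0$, Taylor's formula and (9) give

$$
H=R(\xi)+\tfrac14(1+O(\epsilon))\|\nabla R(\xi)\|^2=b_L+\|\Delta\xi\|^2/K^2+O_P(N/\sqrt L+\epsilon^3N).
$$

For a unit vector $w$ independent of $X$, the squared norm of the component of $\Delta w$ orthogonal to $w$ is distributed as $\chi^2_{L-2}\chi^2_{N-1}/L^2$, with independent factors. With (7), this gives $\|\Delta\xi\|^2=(1+o_P(1))N^2/L$. The formula for $b_G$ follows, and part (i) is proved.

*The constrained statistic.* For $x\succeq0$ we have $Q-\|x-\xi\|^2\le\|\xi^+\|^2-\|x-\xi^+\|^2$, with equality at $x=\xi^+$. By (8) and (9), the function $\ell(x)-Q+\|x-\xi\|^2$ differs from $R(\xi^+)$ by at most

$$
C\epsilon\big(B+\sqrt n\,\|x-\xi^+\|+\|x-\xi^+\|^2\big).
$$

By (7) and (9), $R(\xi^+)=O_P(\epsilon B+\epsilon^2n)$. Maximizing over $x\succeq0$ gives

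$$
2\log T_G^+=\|\xi^+\|^2+O_P(\epsilon B+\epsilon^2n).\tag{11}
$$

**Step 5: Part (ii).** If $\lambda=o(\sqrt L)$, then $\epsilon B=o(\sqrt n)$. By part (i) and Lemma 1(c)–(d), $\Lambda$ differs from a $\chi'^2_N(\lambda)$ variable by $o_P(\sqrt n)$. After centering at $n$ and dividing by $\sqrt n$, that variable has continuous subsequential limits. They are normal if $n\to\infty$, and affine images of noncentral chi-square laws otherwise. Hence $d_K\to0$.

**Step 6: Part (iii).** Take any sequence $c\succeq0$, and note that $\gamma=N+O(\sqrt N)$. There are three cases.

If $\lambda=O(\sqrt N)$, part (ii) applies.

If $\lambda/\sqrt N\to\infty$ and $\lambda=O(N)$, part (i) and Lemma 1 give $\Lambda=N+\lambda+o_P(\lambda)$. Both probabilities in (iii) tend to one.

Finally, let $\lambda/N\to\infty$, with no upper bound on $c$. For each $k$, the samples $(z_k(l)-\sqrt Mc_k)/(1+c_k)$ are i.i.d. standard normal. Let $m_k^*$ be their mean, and let $c_k^*$ be the larger root of (2) computed from them. By (2) and Markov's inequality,

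$$
\sum_k\big(m_k^{*2}+c_k^{*2}\big)=O_P(N/L)=o_P(1).
$$

The variables $z_k(l)+\sqrt M$ form a scale family with scale $1+c_k$. Hence, with probability tending to one,

$$
1+\hat c_k=(1+c_k)(1+c_k^*),\qquad m_k=\sqrt Mc_k+(1+c_k)m_k^* .
$$

It follows that $\|\hat c-c\|=o_P(\|c\|)$. Also, uniformly in $k$,

$$
\hat c_k\ge-o_P(1),\qquad \sqrt Mm_k=M\hat c_k+o_P(1)(1+\hat c_k).
$$

Comparing power series shows that $\psi(v_k)\le2\rho_k$ when $v_k\ge0$. Therefore $\psi(\hat v_k)\le(2+o_P(1))\rho_k$ for all $k$. By (2), $s_k\hat v_k=\rho_k(K+\sqrt Mm_k+\hat c_k)$. Using $\log(1+\rho)\le\rho$ and $\rho_k(1+2\hat c_k)=\hat c_k^2$, we obtain

$$
2T_{FD}\ge L\sum_k\big[2s_k\hat v_k-\psi(\hat v_k)-(M+1)\rho_k\big]\ge(M+1-o_P(1))\,L\|\hat c\|^2 .
$$

The right side is of order $\lambda$, while $\gamma$ and all three offsets are $O(N)$. Since $T_{FD}\le\log T_L\le\log T_G$, both probabilities in (iii) again tend to one. ∎

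## Appendix C. Proof of Proposition 1

**Part (i).** By the scale property used in Step 6, $\ell(\hat c)-\ell(c)$ equals, with probability tending to one, the statistic $2\log T_L$ computed from standardized samples. It is therefore $O_P(1)$. With $w_l$ i.i.d. standard normal,

$$
\ell(c)=\sum_l\big[Mc^2+2\sqrt Mc(1+c)w_l+(2c+c^2)w_l^2-2\log(1+c)\big].
$$

This sum has mean $\lambda-\frac23Lc^3+O(Lc^4)$ and variance $(4+o(1))\lambda$. The central limit theorem gives the claim.

**Part (ii).** Here $N\asymp L$ and $B\asymp\sqrt N$, and Lemma 1 applies. Let $\varphi$ be a smooth function near $0\in\mathbb R^3$ that vanishes there together with its gradient. Let $\varphi_2$ and $\varphi_3$ be its quadratic and cubic Taylor terms, and let $V_k$ be row $k$ of $V$. We claim that

$$
L\sum_k\varphi(V_k/\sqrt L)=\sum_k\varphi_2(V_k)+o_P(\sqrt N).\tag{12}
$$

Indeed, the fourth-order remainder is $O(\|V\|_4^4/L)=O_P(1)$. By Lemma 1(a) and the Cauchy–Schwarz inequality, $\sum_k\varphi_3(V_k)=\sum_k\varphi_3(V_k^0)+O_P(N^{3/4})$. The last sum is $o_P(N)$, because its terms are i.i.d. with bounded variance and with mean tending to zero. This proves (12).

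Put $w_k=t_k\hat v_k$. Applying (12) term by term, with Lemma 1(a), gives the following at $\theta=\hat c$:

- The first term of (3) is $Q+o_P(\sqrt N)$.
- Both $L\rho$ and $\|w\|^2$ equal $Q/K+o_P(\sqrt N)$.
- The first two terms of (6) are $O_P(1)$.

The third term of (6) is $\|\sum_kw_k\omega_k\|^2$. With $L'=L-2$,

$$
\frac{\|X^Tw\|^2}{L'}-\Big\|\sum_kw_k\omega_k\Big\|^2=\sum_kw_k^2\Big(\frac{\sigma_k^2}{L'}-1\Big)+\sum_{j\ne k}w_jw_k\Big(\frac{\sigma_j\sigma_k}{L'}-1\Big)\omega_j^T\omega_k .
$$

Given $V$, the right side has second moment $O(\|w\|_4^4/L+\|w\|^4/L^2)=O_P(1)$. Also, $\|X^Tw\|^2=\|w\|^2\chi^2_{L'}$, with the chi-square factor independent of $V$. Substituting in (3), we find

$$
2\log T_L=Q+Lf(Q/\nu)+\sqrt{2N\delta}\,\zeta+o_P(\sqrt N),
$$

$$
2T_{FD}=Q-L\log(1+Q/\nu)+o_P(\sqrt N),
$$

where $\zeta$ is asymptotically standard normal and independent of $Q$.

By Lemma 1(c)–(d), $(Q-N)/\sqrt{2N}\Rightarrow\mathcal N(r/\sqrt2,1)$. At $Q=N$, the slopes in $Q$ of the two expressions tend to $1-\delta$ and $1-1/[K(1+\kappa)]>0$, respectively. The delta method completes the proof. ∎

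## Appendix D. Proof of Theorem 2

We use (5) and the event $\mathcal G=\{\|g\|^2\le2L,\ |\mathbf 1^Tg|\le L^{3/4}\}$, whose probability tends to one.

### A. Achievability

Let $t=ja/\sqrt\nu$, where $j\in\{1,2,3\}$. Completing the square gives, when $2t(1+2c_k)<1$,

$$
\log\mathbb E[e^{ja\xi_k}\mid g]=-tL\Big(1+\frac M4\Big)-\frac L2\log\big(1-2t(1+2c_k)\big)+\frac{t\,\|c_ky+\frac{\sqrt M}2\mathbf 1\|^2}{1-2t(1+2c_k)}.\tag{13}
$$

Fix a large constant $U\ge1$. Let $I=\{k:u_k\le U\}$, and let $J$ be its complement. Expanding (13) gives, uniformly in $k\in I$ and $g\in\mathcal G$,

$$
\mathbb E[Y_k^j\mid g]=\exp\{jau_k+j(j-1)a^2/2\}+o(1).\tag{14}
$$

For $c=0$ we have $\mathbb E_0Y_k=1$ exactly. Lyapunov's theorem then shows that the false alarm probability tends to $\alpha$.

*Weak nodes.* Take $j=1$ in (13) and subtract the same expression at $c_k=0$. Since $\mathbf 1^Ty\ge0$ on $\mathcal G$ for large $L$,

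$$
\log\mathbb E[Y_k\mid g]\ge tc_k\big(2L+\sqrt M\mathbf 1^Ty\big)=au_k\big(1+\sqrt M\mathbf 1^Tg/\nu\big).
$$

By the definition of $\beta$, it follows that, uniformly in $k\in I$ and $g\in\mathcal G$,

$$
\mathbb E[Y_k\mid g]-1\ge(1-o(1))\beta a^2u_k^2 .
$$

*Strong nodes.* The marginal law of node $k$ gives

$$
\mathbb E\xi_k=u_k\Big(1+\frac{M+1}Kc_k\Big),\qquad \mathrm{Var}\,\xi_k\le4(1+c_k)^4 .
$$

By Chebyshev's inequality, $P_c(\xi_k<u_k/2)\le128(U^{-2}+\nu^{-1})$ for $k\in J$. Let $\lambda_J=\sum_Ju_k^2$. By Markov's inequality, outside an event of probability at most $256(U^{-2}+\nu^{-1})$, the nodes of $J$ with $\xi_k\ge u_k/2$ carry at least half of $\lambda_J$. For large $U$, these nodes satisfy $Y_k\ge2(\beta a^2+1)u_k^2$. Since $|J|\le\lambda_J$, we get $\sum_J(Y_k-1)\ge\beta a^2\lambda_J$.

Combining both groups, outside an event of probability at most $256U^{-2}+o(1)$,

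$$
T_E-N\ge(1-o(1))\beta a^2\lambda+\sum_{k\in I}\big(Y_k-\mathbb E[Y_k\mid g]\big).
$$

Given $g\in\mathcal G$, the last sum has independent terms with bounded third moments.

Take any sequence $c\in\mathcal C_r$, and pass to a subsequence on which $\lambda/\sqrt N$ converges in $[r,\infty]$. If the limit is infinite, the sum is $O_P(\sqrt N)=o_P(\lambda)$. Otherwise, $|J|=o(N)$ and $\sum_ku_k\le\sqrt{N\lambda}=o(N)$. By (14), the conditional variance of the sum is then $(1+o(1))N(e^{a^2}-1)$, and Lyapunov's theorem applies.

Since $\beta a^2/\sqrt{e^{a^2}-1}=\sqrt\beta$, in both cases the detection probability is at least $\Phi(\sqrt\beta r-q_\alpha)-256U^{-2}-o(1)$. Letting $U\to\infty$ proves part (i).

### B. Converse

Fix $r'>r$, and put $\vartheta=a/\sqrt\nu$ and $\pi=r'/(a^2\sqrt N)$. Draw the $c_k$ independently, equal to $\vartheta$ with probability $\pi$ and to zero otherwise. Then $c\in\mathcal C_r$ with probability tending to one.

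Let $\mathcal L_k(g)$ be the density ratio of $\mathcal N(\vartheta y,(1+2\vartheta)I)$ to $\mathcal N(0,I)$, evaluated at row $k$. Given $g$, the likelihood ratio of the mixture is

$$
\mathcal L(g)=\prod_k\big(1-\pi+\pi\mathcal L_k(g)\big).
$$

Let $\bar{\mathcal L}$ be its average over $g$ conditioned on $\mathcal G$. Every test satisfies

$$
\inf_{c\in\mathcal C_r}\mathbb E_c\phi\le\mathbb E_0[\phi\bar{\mathcal L}]+o(1).\tag{15}
$$

With $y'=\sqrt M\mathbf 1+g'$, a Gaussian integral gives

$$
\Psi(g,g')\equiv\mathbb E_0[\mathcal L_k(g)\mathcal L_k(g')]=(1-4\vartheta^2)^{-L/2}\exp\Big\{\frac{\vartheta^2y^Ty'+\vartheta^3(\|y\|^2+\|y'\|^2)}{1-4\vartheta^2}\Big\}.
$$

Uniformly for $g,g'\in\mathcal G$, this equals $\exp\{a^2+a^2g^Tg'/\nu+o(1)\}$, and it is bounded. Moreover,

$$
\mathbb E_0[\mathcal L(g)\mathcal L(g')]=\big(1+\pi^2(\Psi(g,g')-1)\big)^N,
$$

which is also bounded, because $N\pi^2$ is constant.

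Note that $0\in\mathcal G$, and that $g^Tg'/\nu\to0$ in probability for independent $g$ and $g'$. By bounded convergence, $\mathbb E_0\bar{\mathcal L}^2$, $\mathbb E_0[\bar{\mathcal L}\mathcal L(0)]$ and $\mathbb E_0\mathcal L(0)^2$ all tend to $e^{d^2}$, where

$$
d^2=N\pi^2(e^{a^2}-1)=\beta r'^2 .
$$

Hence $\mathbb E_0(\bar{\mathcal L}-\mathcal L(0))^2\to0$. No relation between $N$ and $L$ has been used.

The ratio $\mathcal L_k(0)$ is proportional to $\exp\{a\xi_k/(1+2\vartheta)\}$, so it has bounded third moments by (13). Under $\mathcal H_0$, the variables $\pi(\mathcal L_k(0)-1)$ are thus i.i.d. and centered, with variance $(d^2+o(1))/N$ and third absolute moment $O(N^{-3/2})$. They are also bounded below by $-\pi$. Expanding the logarithm gives $\log\mathcal L(0)\Rightarrow\mathcal N(-d^2/2,d^2)$.

Finally, for $t=\exp(dq_\alpha-d^2/2)$,

$$
\mathbb E_0[\phi\mathcal L(0)]\le t\,\mathbb E_0\phi+\mathbb E_0(\mathcal L(0)-t)^+ .
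$$

Since $\mathcal L(0)$ has bounded second moments, the last term tends to $\Phi(d-q_\alpha)-t\alpha$. By (15), the worst-case detection probability has upper limit at most $\Phi(\sqrt\beta r'-q_\alpha)$. Letting $r'\downarrow r$ proves part (ii). ∎
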